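\documentclass{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\hv}{\widehat{v}}
\newcommand{\dfc}{\operatorname{def}}

\begin{document}

\title[Learning the Sch\"onberg measure under a Wasserstein constraint]{A Uniform-in-Time Mean-Field Theory for Learning the Sch\"onberg Measure under a Wasserstein Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Khuzani, Ye, Napel and Xing proposed a projected particle Langevin method that learns the Sch\"onberg measure of a radial kernel within a Wasserstein ball. Their mean-field theorem covers a bounded time interval and a ball of infinite radius, for which the constraint disappears. We prove a mean-field theorem for every radius and for all times. The constraint is enforced by a transport force that is switched on when the particles leave the ball. The limit is a McKean--Vlasov equation with Robin boundary conditions, an optimal transport map in the drift, and a time-dependent Lagrange multiplier. With $N$ particles, step size $\eta$, Sinkhorn parameter $\varepsilon$ and $n$ training samples, the empirical measure stays within $O(N^{-1/2}+\eta^{1/2}+\varepsilon+n^{-1/2})$ of the solution in root mean square $1$-Wasserstein distance, uniformly in time. This holds at every temperature and for an arbitrary center of the ball, although the drift is discontinuous in the measure. The exponents of $N$ and $\eta$ are optimal for every instance whose center is not a point mass. The solution converges exponentially fast to the minimizer of the entropy-regularized problem.
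\end{abstract}
\maketitle

\section{Introduction}

A radial kernel that is positive semi-definite in every dimension is a mixture of Gaussian kernels \cite{Sch}. Selecting such a kernel from data therefore amounts to selecting a measure on the half-line. Khuzani, Ye, Napel and Xing \cite{KYNX} select it by optimizing a kernel alignment risk over a $2$-Wasserstein ball of radius $R$. They represent the measure by particles, which move by projected Langevin steps. Their main result \cite[Thm.~3.2]{KYNX} identifies the weak limit of the particle system on a fixed interval $[0,T]$, under the assumption $R=\infty$. The ball that defines the learning problem is thus absent from the limit. Moreover, the theorem does not connect long runs of the algorithm with the steady state of the limit equation.

In this paper we remove both restrictions and determine the exact rate of convergence in the number of particles and the step size. The ball causes two difficulties. The gradient of the squared Wasserstein distance involves an optimal transport map, which is not a Lipschitz function of the position or of the measure. In addition, the Lagrange multiplier of an inequality constraint jumps at the boundary of the ball. The multiplier of our particle system takes only two values, so it cannot be compared pointwise with that of the limit. We compare the time integrals of the two multipliers instead, and show that their difference is bounded \emph{linearly} by the other errors. We then show that the limit dynamics is exponentially contracting, up to a constant factor, at every temperature.

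\subsection{Related works}
For energies that are convex along mixtures, Nitanda, Wu and Suzuki \cite{NWS} and Chizat \cite{Chi} proved exponential convergence of mean-field Langevin dynamics. Our proof of Proposition~\ref{P:steady} is their argument with a subgradient in place of the first variation. Time-uniform particle estimates are due, among others, to Chen, Ren and Wang \cite{CRW}, Delarue and Tse \cite{DT}, and Suzuki, Wu and Nitanda \cite{SWN}, who include time steps and stochastic gradients. Arnese and Lacker \cite{AL} obtain sharp rates for marginals, uniformly in time under displacement convexity and weak interaction. All these particle estimates assume a drift that is at least Lipschitz in the law. Particles reflected in a domain are treated in \cite{JMM,HST}. For the projected Langevin algorithm on a general convex body, the analyses in \cite{BEL,Lam} give discretization errors of order $\eta^{1/4}$ up to logarithms.

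Constraints that are linear in the law are studied in \cite{BCGL,CDG,ENS}. Jabir \cite{Jab} constructs weak solutions under convex constraints on the law. Briand, Cardaliaguet, Chaudru de Raynal and Hu \cite{BCCH} prove well-posedness and finite-horizon particle limits for smooth nonlinear constraints. The closest time-uniform result that we know is that of Assadek \cite{Ass}. It treats an equality constraint whose Wasserstein gradient is Lipschitz, and it assumes that the dissipativity of the drift dominates the interaction and the multiplier. A Wasserstein ball does not satisfy the smoothness hypotheses of \cite{BCCH,Ass}, and we assume no dissipativity. On the other hand, our proofs use the fact that Sch\"onberg particles are one-dimensional.

On the line, the transport force depends on the ranks of the particles. We borrow two devices from the theory of rank-based diffusions: the differentiation of Wasserstein distances through quantile functions, as in Jourdain and Reygner \cite{JR}, and the use of a mild formulation to reach the rate $N^{-1/2}$ in $W_1$, as in Bencheikh and Jourdain \cite{BJ}. Local stability of smooth McKean--Vlasov equilibria is studied in \cite{Cor,WC}. Combining contraction with a finite-time estimate is a standard route to uniform bounds; see \cite{SS}. Finally, the suboptimality of the Sinkhorn plan is known to be of order $\varepsilon$ for regular marginals \cite{MS}, and duality gaps are used for related estimates in \cite{CPT}. We need such a bound for atomic marginals, uniformly in $N$, and include a proof.

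\subsection{Paper Outline}
\begin{itemize}[leftmargin=*]
\item \textit{The problem and the algorithm}: Section~\ref{S:prelim} recalls the constrained alignment problem and defines the particle method.
\item \textit{Theoretical results}: Section~\ref{S:main} states the mean-field theorem, the matching lower bound, and the consequences for optimization.
\item \textit{Proofs}: Appendix~\ref{S:proofs} proves the main results, and Appendix~\ref{S:aux} proves the lemmas.
\end{itemize}

\section{Preliminaries and the Optimization Problem for Kernel Learning}\label{S:prelim}

\subsection{Kernel Alignment over a Wasserstein Ball}
Let $\Xi=[\xi_l,\xi_u]\subset\real_+$, and let $\mathcal M(\Xi)$ be the set of probability measures on $\Xi$. Each $\mu\in\mathcal M(\Xi)$ defines the radial kernel
\[
K_\mu(\bm x,\tilde{\bm x})=\int_\Xi e^{-\xi\|\bm x-\tilde{\bm x}\|^2}\mu(\mathrm d\xi).
\]
Let $\omega=(\bm x,y,\tilde{\bm x},\tilde y)$ consist of two independent labeled examples with law $P_{\bm x,y}$. Given $\gamma>0$, a center $\mu_0\in\mathcal M(\Xi)$ and a radius $R$, the problem of \cite{KYNX} is
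\begin{equation}\label{E:problem}
\min_{\mu\in\mathcal P_R}E_\gamma(\mu),\qquad
E_\gamma(\mu)=\frac1{2\gamma}\E\big(\gamma y\tilde y-K_\mu(\bm x,\tilde{\bm x})\big)^2,
\end{equation}
where $\mathcal P_R=\{\mu\in\mathcal M(\Xi):W_2(\mu,\mu_0)\le R\}$. The first variation of $E_\gamma$ is $J(\xi,\mu)=\E J(\xi,\mu;\omega)$, with
\[
J(\xi,\mu;\omega)=\big(\gamma^{-1}K_\mu(\bm x,\tilde{\bm x})-y\tilde y\big)e^{-\xi\|\bm x-\tilde{\bm x}\|^2}.
\]
We write $F_\mu$ for the distribution function of $\mu$ and $Q_\mu$ for its quantile function. Recall that
\[
W_2(\mu,\nu)=\|Q_\mu-Q_\nu\|_2,\qquad W_1(\mu,\nu)=\|Q_\mu-Q_\nu\|_1=\|F_\mu-F_\nu\|_1 .
\]
If $\mu$ has a density, then $T_\mu=Q_{\mu_0}\circ F_\mu$ is the optimal transport map from $\mu$ to $\mu_0$.

\subsection{Surrogate Loss Function and Particle Iteration}
Fix a penalty level $h\ge0$ and an inverse temperature $\beta>0$. For $\mu$ with density $p$, let
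\begin{equation}\label{E:free}
\mathcal F(\mu)=E_\gamma(\mu)+\frac h2\big(W_2^2(\mu,\mu_0)-R^2\big)_++\frac1\beta\int_\Xi p\log p ,
\end{equation}
and let $\mathcal F(\mu)=\infty$ if $\mu$ has no density. For $R=\infty$ there is no penalty. For $R=0$ we get the Lagrangian with the fixed multiplier $h$. For $0<R<\infty$ the penalty will turn out to be exact once $h$ exceeds an explicit threshold.

Draw $\xi_0^1,\dots,\xi_0^N$ independently from $\mu_0$, and let $\hmu^N_m=N^{-1}\sum_k\delta_{\xi^k_m}$. At step $m$, compute the Sinkhorn plan \cite{Cut}
\begin{equation}\label{E:plan}
\varpi_m=\arg\min_{\varpi}\sum_{k,j}\varpi^{kj}\big(|\xi_m^k-\xi_0^j|^2+\varepsilon\log\varpi^{kj}\big)
\end{equation}
over nonnegative matrices with all row and column sums equal to $1/N$. For $\varepsilon=0$ we take the monotone matching, which is found by sorting. Then draw a pair of examples $\omega_m$ and set
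\begin{subequations}\label{E:alg}
\begin{align}
\hth^N_m&=h\,\bm 1\Big\{\sum_{k,j}\varpi_m^{kj}|\xi_m^k-\xi_0^j|^2\ge R^2\Big\},\label{E:switch}\\
\hv_m^k&=\partial_\xi J(\xi_m^k,\hmu_m^N;\omega_m)+\hth^N_m\,N\sum_j\varpi_m^{kj}(\xi_m^k-\xi_0^j),\\
\xi_{m+1}^k&=\Pi\Big(\xi_m^k-\eta\hv_m^k+\sqrt{2\eta/\beta}\,\zeta_m^k\Big).
\end{align}
\end{subequations}
Here $\Pi$ is the projection onto $\Xi$, and the $\zeta_m^k$ are independent standard Gaussians. The two examples in $\omega_m$ are drawn uniformly with replacement from a training set of $n$ independent examples. We write $n=\infty$ when fresh examples are used at each step. The training set, the initial particles, the draws and the noise are independent.

For $R=\infty$ this is the iteration of \cite[Thm.~3.2]{KYNX}, with the drift of each particle normalized to order one, as the limit equation requires.\footnote{The label term of $J$ has the opposite sign in the statement of that theorem. We use the sign dictated by \eqref{E:problem}. Our proofs use only $|y\tilde y|\le1$ and apply to either sign.} For finite $R$ it differs from Algorithm~1 of \cite{KYNX} in two respects. The transport cost is differentiated with the plan held fixed, and the test \eqref{E:switch} replaces a bisection search for the multiplier.

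\section{Main Results}\label{S:main}

\subsection{Assumptions}
\begin{itemize}
\item[\textbf{(A.1)}] The features lie in a set of diameter at most $D<\infty$, and $|y|\le1$.
\item[\textbf{(A.2)}] The interval $\Xi$ is compact, with length $L=\xi_u-\xi_l>0$.
\end{itemize}
The center $\mu_0$ is arbitrary; it may have atoms or a disconnected support. Set
\[
M_0=D^2(1+\gamma^{-1}),\qquad M=M_0+hL,\qquad h_R=\frac1{\beta R^2}+\frac{M_0}R .
\]
Then $|\partial_\xi J|\le M_0$ and $|\hv_m^k|\le M$. Unless stated otherwise, the constants $c,C>0$ depend only on $D,\Xi,\gamma,\beta,h,R$, and subscripts indicate further dependence. In particular, they do not depend on $\mu_0$, on $P_{\bm x,y}$, or on the dimension of the features.

\subsection{Scaling limits for the constrained optimization}
The limit is the following system for a curve $\mu_t(\mathrm d\xi)=p_t(\xi)\dd\xi$ and a multiplier $\theta_t\in[0,h]$:
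\begin{subequations}\label{E:pde}
\begin{align}
&\partial_tp_t=\partial_\xi(p_tv_t)+\beta^{-1}\partial_\xi^2p_t,\qquad
v_t(\xi)=\partial_\xi J(\xi,\mu_t)+\theta_t\big(\xi-T_{\mu_t}(\xi)\big),\label{E:pdea}\\
&\partial_\xi p_t+\beta p_tv_t=0\quad\text{at }\xi_l\text{ and }\xi_u,\label{E:pdeb}\\
&\theta_t=0\ \text{ if }W_2(\mu_t,\mu_0)<R,\qquad \theta_t=h\ \text{ if }W_2(\mu_t,\mu_0)>R.\label{E:rule}
\end{align}
\end{subequations}
For $R=0$ we read \eqref{E:rule} as $\theta_t=h$. A \emph{solution} consists of a weakly continuous curve $(\mu_t)_{t\ge0}$, with densities for $t>0$, and a measurable $\theta$. We require \eqref{E:rule} for almost every $t$, and
\[
\frac{\mathrm d}{\mathrm dt}\int\psi\dd\mu_t=\int(\beta^{-1}\psi''-v_t\psi')\dd\mu_t
\]
in the sense of distributions, for all smooth $\psi$ with $\psi'(\xi_l)=\psi'(\xi_u)=0$.

\begin{theorem}\textsc{(Uniform-in-Time Mean-Field Limit for Every Radius)}\label{T:main}
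Assume \textbf{(A.1)}--\textbf{(A.2)}. Let $\gamma,\beta>0$, $h\ge0$, $R\in[0,\infty]$ and $\mu_0\in\mathcal M(\Xi)$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The system \eqref{E:pde} has a unique solution starting from $\mu_0$.
\item For all $N\ge1$, $0<\eta\le1$, $\varepsilon\ge0$ and $1\le n\le\infty$, the particles \eqref{E:alg} satisfy
\begin{equation}\label{E:main}
\sup_{m\ge0}\Big(\E\,W_1^2(\hmu_m^N,\mu_{m\eta})\Big)^{1/2}\le C\delta,\qquad
\delta=\frac1{\sqrt N}+\sqrt\eta+\varepsilon+\frac1{\sqrt n}.
\end{equation}
\item If $0<R<\infty$ and $h\ge h_R$, then $\mu_t\in\mathcal P_R$ for all $t$, and the solution does not depend on $h$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{S:pmain}. We add three comments.

First, the case $R=\infty$ recovers the limit in \cite[Thm.~3.2]{KYNX}. It does so uniformly in time, with no relation between $\eta$ and $N$, and without assuming that $\mu_0$ has a density.

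Second, in case (iii) the rule \eqref{E:rule} becomes the complementary slackness condition $\theta_t(R-W_2(\mu_t,\mu_0))=0$. The limit is then a flow with a hard constraint.

Third, \eqref{E:main} compares the algorithm with the \emph{population} equation, however many passes are made over the training set.

The next theorem shows that the exponents of $N$ and $\eta$ cannot be improved. Its proof locates an error of order $\sqrt\eta$ in the projection step.

\begin{theorem}\textsc{(Optimality of the Rate)}\label{T:lower}
In the setting of Theorem~\ref{T:main}, let $\varepsilon=0$ and $n=\infty$, and suppose that $\mu_0$ is not a point mass. There are $c_{\mu_0},\eta_0>0$ such that, for all $N\ge1$ and $\eta\le\eta_0$,
\[
\sup_{m\ge0}\E\,W_1(\hmu_m^N,\mu_{m\eta})\ge c_{\mu_0}\big(N^{-1/2}+\eta^{1/2}\big).
\]
\end{theorem}

The proof is given in Appendix~\ref{S:plower}.

\subsection{Steady state and optimization guarantee}

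\begin{proposition}\textsc{(Exponential Convergence to the Steady State)}\label{P:steady}
In the setting of Theorem~\ref{T:main}, $\mathcal F$ has a unique minimizer $\mu_*$, and $\mu_*$ is the only steady state of \eqref{E:pde}. Its density satisfies
\[
p_*(\xi)\propto\exp\Big(-\beta J(\xi,\mu_*)-\beta\theta_*\int_{\xi_l}^\xi\big(x-T_{\mu_*}(x)\big)\dd x\Big)
\]
for a constant $\theta_*\in[0,h]$ that obeys \eqref{E:rule}. Every solution, whatever its initial measure, satisfies
\[
\|p_t-p_*\|_1\le Ce^{-\alpha t},\qquad \alpha=\frac{\pi^2}{\beta L^2}e^{-\beta ML}.
\]
If $0<R<\infty$ and $h\ge h_R$, then $\mu_*$ minimizes $E_\gamma+\beta^{-1}\int p\log p$ over $\mathcal P_R$.
\end{proposition}

\begin{corollary}\textsc{(Guarantee for the Learned Kernel)}\label{C:opt}
Let $0<R<\infty$, $h\ge h_R$ and $\beta\ge1$. For every $m$,
\begin{align*}
\E\big(W_2^2(\hmu^N_m,\mu_0)-R^2\big)_+&\le C\delta,\\
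\E\|K_{\hmu_m^N}-K_{\mu_*}\|_\infty&\le C(\delta+e^{-\alpha m\eta}),\\
\E\, E_\gamma(\hmu_m^N)-\min_{\mathcal P_R}E_\gamma&\le C(\delta+e^{-\alpha m\eta})+\frac{M_0L+\log(\beta\max\{1,L/R\})}{\beta}.
\end{align*}
\end{corollary}

Both statements are proved in Appendix~\ref{S:psteady}.

\section{Conclusions}
We have derived the mean-field limit of a projected particle Langevin method for the Wasserstein-constrained kernel learning problem. The approximation holds for all times, at a rate that is optimal in the number of particles and in the step size. We do not claim optimality of the terms $\varepsilon$ and $n^{-1/2}$. Our constants deteriorate at least exponentially in $\beta$, and we have not tried to optimize them. The extension to particles in higher dimension, as needed for general translation-invariant kernels, is left open.

\appendix

\section{Proof of Main Results}\label{S:proofs}

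\noindent\textbf{Notations.}
We translate the particle variable so that $\Xi=[0,L]$. We write $\sigma=1/\beta$, $b=\partial_\xi J$ and $\langle\psi,\mu\rangle=\int\psi\dd\mu$. The case $R=\infty$ coincides with the case $h=R=0$, so we assume $R<\infty$. The drift has the form
\[
b(x,\mu)=V'(x)+\int\partial_1U(x,x')\,\mu(\mathrm dx'),\qquad U(x,x')=\gamma^{-1}\E\, e^{-(x+x'+2\xi_l)\|\bm x-\tilde{\bm x}\|^2}.
\]
The derivatives of $V$ and $U$ up to order three are bounded by $C$. The kernels $U$ and $\partial_1\partial_2U$ are positive semi-definite.

Let $Y=Q_{\mu_0}$, extended to a nondecreasing function $\real\to[0,L]$, and let $G(\mu)=\frac12W_2^2(\mu,\mu_0)$. Since $Q_\mu(u)\le x$ is equivalent to $u\le F_\mu(x)$, Fubini's theorem gives
\begin{equation}\label{E:G}
G(\mu)=\tfrac12\|L-Y\|_2^2+\int_0^L\int_0^{F_\mu(x)}(Y(u)-x)\dd u\dd x .
\end{equation}
The right side makes sense for any $F\in L^1(\Xi)$ in place of $F_\mu$, and we denote it by $G[F]$. It is convex and $L$-Lipschitz on $L^1(\Xi)$.

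Let $\mathcal L$ be the set of smooth, even, $2L$-periodic, $1$-Lipschitz functions on $\real$. Their derivatives vanish at $0$ and $L$. We have $\|f\|_{L^1(\Xi)}=\sup_{\psi\in\mathcal L}\int_\Xi\psi'f$, and hence $W_1(\mu,\nu)=\sup_{\psi\in\mathcal L}\langle\psi,\mu-\nu\rangle$. The heat semigroup $P_t=e^{\sigma t\partial_x^2}$ preserves $\mathcal L$, and
\begin{equation}\label{E:heat}
\|(P_t\psi)''\|_\infty\le Ct^{-1/2},\qquad \psi\in\mathcal L .
\end{equation}

For any $\mu\in\mathcal M(\Xi)$ and $\theta\in[0,h]$, define the \emph{flux}
\[
\Phi(\mu,\theta)[\phi]=\int_0^1\phi(Q_\mu)\big(b(Q_\mu,\mu)+\theta(Q_\mu-Y)\big)\dd u .
\]
It is a signed measure of total variation at most $M$. If $\mu$ has a density $p$, it equals $vp\dd x$ with $v$ as in \eqref{E:pdea}. Directly from the definition,
\begin{equation}\label{E:flux}
\big|\Phi(\mu,\theta)[\phi]-\Phi(\nu,\theta')[\phi]\big|\le C\big(\|\phi\|_\infty+\|\phi'\|_\infty\big)W_1(\mu,\nu)+L\|\phi\|_\infty|\theta-\theta'| .
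\end{equation}

A \emph{pair} is a measurable map $t\mapsto(\mu_t,\theta_t)\in\mathcal M(\Xi)\times[0,h]$. Its \emph{defect} $\dfc_I$ on a time interval $I$ is the supremum, over $s\le t$ in $I$ and $\psi\in\mathcal L$, of
\[
\mathcal R_{s,t}(\psi)=\langle\psi,\mu_t\rangle-\langle P_{t-s}\psi,\mu_s\rangle+\int_s^t\Phi(\mu_r,\theta_r)\big[(P_{t-r}\psi)'\big]\dd r .
\]
A pair with zero defect is a \emph{controlled solution}. A pair \emph{obeys the rule with tolerance} $\kappa$ if, for almost every $t$, there is $\widetilde G_t$ with $|\widetilde G_t-G(\mu_t)|\le\kappa$ such that $\theta_t=0$ if $\widetilde G_t<R^2/2$ and $\theta_t=h$ if $\widetilde G_t>R^2/2$. For $R=0$ this means $\theta_t=h$.

Let $(\mu,\theta)$ be a controlled solution on $I=[t_0,t_0+1]$, let $(\hmu,\hth)$ be any pair, and put $e(t)=W_1(\hmu_t,\mu_t)$. By \eqref{E:heat} and \eqref{E:flux}, for $t\in I$,
\begin{equation}\label{E:basic}
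e(t)\le e(t_0)+\dfc_I(\hmu,\hth)+C\int_{t_0}^t\frac{e(s)}{\sqrt{t-s}}\dd s+L\int_{t_0}^t|\hth_s-\theta_s|\dd s .
\end{equation}
Gronwall's lemma applies to such an inequality after it is iterated once.

\subsection{Proof of Theorem~\ref{T:main}}\label{S:pmain}

We first state the ingredients. The \emph{particle pair} is $\hmu_t=\hmu^N_{\lfloor t/\eta\rfloor}$, $\hth_t=\hth^N_{\lfloor t/\eta\rfloor}$.

\begin{lemma}\textsc{(Sinkhorn Plans on the Line)}\label{L:sink}
Let $\varpi$ be the plan \eqref{E:plan} between real points $(x_k)_{k\le N}$ and $(x'_j)_{j\le N}$, and let $\varpi_\circ$ be the monotone matching. Then
\[
0\le\sum_{k,j}(\varpi^{kj}-\varpi_\circ^{kj})|x_k-x'_j|^2\le2\varepsilon,\qquad
\Big|\sum_{k,j}(\varpi^{kj}-\varpi_\circ^{kj})\phi(x_k)(x_k-x'_j)\Big|\le\varepsilon\|\phi'\|_\infty
\]
for every Lipschitz function $\phi$.
\end{lemma}

\begin{proposition}\textsc{(Defect of the Particle System)}\label{P:defect}
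For every interval $I\subset\real_+$ of length at most $T$, the particle pair satisfies $\|\dfc_I\|_{L^2(\Prob)}\le C_T\delta$. This remains true if the particles start from another configuration, independent of the data and the noise, while the reference points in \eqref{E:plan}--\eqref{E:alg} remain an independent sample from $\mu_0$. It also remains true if \eqref{E:switch} is replaced by a deterministic sequence in $[0,h]$.
\end{proposition}

\begin{lemma}\textsc{(Existence and Regularity)}\label{L:reg}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item A controlled solution on $\real_+$ has densities for $t>0$, with
\[
\|p_t\|_{H^1}\le C_0\min\{t,1\}^{-3/4},\qquad \inf_{t\ge\tau}\min_\Xi p_t\ge c_\tau>0\quad(\tau>0).
\]
If the initial density has $H^1$ norm at most $B$, then $\sup_t\|p_t\|_{H^1}\le C_B$. Moreover, $\partial_tF_{\mu_t}=q_t$, where $q_t=\sigma p_t'+v_tp_t$.
\item The solutions of \eqref{E:pde} are the controlled solutions that obey the rule with tolerance $0$.
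\item From every initial measure there starts a solution of \eqref{E:pde}, and also a controlled solution with any prescribed measurable $\theta$.
\end{enumerate}
\end{lemma}

\begin{lemma}\textsc{(Quantile Dynamics)}\label{L:quant}
For a solution of \eqref{E:pde}, let $Q_t=Q_{\mu_t}$ and $\varrho_t=p_t\circ Q_t=1/Q_t'$. The map $t\mapsto Q_t\in L^2(0,1)$ is locally Lipschitz on $(0,\infty)$, and
\begin{equation}\label{E:quant}
\partial_tQ=-(q/p)\circ Q=-\sigma\varrho'-b(Q,\mu)-\theta(Q-Y).
\end{equation}
For a second solution $(\tilde\mu,\tilde\theta)$ and $Z=Q-\tilde Q\in H_0^1(0,1)$,
\begin{equation}\label{E:two}
\frac12\frac{\mathrm d}{\mathrm dt}\|Z\|_2^2\le-\sigma\int_0^1\varrho\tilde\varrho\,(Z')^2-\int_0^1\big(b(Q,\mu)-b(\tilde Q,\tilde\mu)\big)Z-\frac{\theta+\tilde\theta}2\|Z\|_2^2 .
\end{equation}
Consequently, solutions are unique. They define a semigroup $S_t$ on $\mathcal M(\Xi)$ with $W_2(S_t\nu,S_t\tilde\nu)\le e^{Ct}W_2(\nu,\tilde\nu)$.
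\end{lemma}

The next two propositions carry the main ideas.

\begin{proposition}\textsc{(Linear Stability of the Switching Rule)}\label{P:switch}
Let $(\mu,\theta)$ solve \eqref{E:pde} on $I=[t_0,t_0+T]$, with $\sup_I\|p_t\|_{H^1}\le B$. Let $(\hmu,\hth)$ be any pair that obeys the rule with tolerance $\kappa$. Then
\[
\sup_{t\in I}W_1(\hmu_t,\mu_t)\le C_{B,T}\big(W_1(\hmu_{t_0},\mu_{t_0})+\kappa+\dfc_I(\hmu,\hth)\big).
\]
\end{proposition}

\begin{proposition}\textsc{(Contraction of the Limit Dynamics)}\label{P:contr}
If $\nu$ has a density with $H^1$ norm at most $B$, then for all $\tilde\nu\in\mathcal M(\Xi)$ and $t\ge0$,
\[
W_1(S_t\nu,S_t\tilde\nu)\le C_Be^{-ct}W_1(\nu,\tilde\nu).
\]
\end{proposition}

None of these six statements uses a later one. The last also uses the convergence assertion of Proposition~\ref{P:steady}, which rests only on Lemmas~\ref{L:reg} and~\ref{L:quant}.

\subsubsection{Parts (i) and (iii)}
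Part (i) follows from Lemmas~\ref{L:reg} and~\ref{L:quant}. For (iii), note that $Q-Y\le0$ at $0$, that $Q-Y\ge0$ at $1$, and that $Y$ is nondecreasing. Integration by parts therefore gives $-\int(Q-Y)\varrho'\le\int\varrho Q'=1$. With $r_t=W_2(\mu_t,\mu_0)$, Eq.~\eqref{E:quant} yields
\[
\frac{\mathrm d}{\mathrm dt}G(\mu_t)\le\sigma+M_0r_t-\theta_tr_t^2 .
\]
If $h\ge h_R$, the right side is nonpositive whenever $r_t>R$. Hence $r_t\le R$ for all $t$. The solution for $h=h_R$ then satisfies \eqref{E:rule} for every larger $h$, and uniqueness completes the proof of (iii).

\subsubsection{Part (ii) for $t\le1$}
Let $e(t)=W_1(\hmu_t,\mu_t)$, and let $\dfc$ refer to the particle pair. We have $\E e(0)^2\le L\int_\Xi\operatorname{Var}F_{\hmu_0}(x)\dd x\le L^2/N$. By Lemma~\ref{L:sink}, the particle pair obeys the rule with tolerance $\kappa=\varepsilon+Le(0)$. Thus $\|\kappa\|_{L^2(\Prob)}\le C\delta$.

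Suppose $R>0$. Zero defect gives $W_1(\mu_t,\mu_0)\le C\sqrt t$ for $t\le1$. So there is a constant $\tau_0\in(0,1]$ such that $G(\mu_t)\le R^2/4$, and thus $\theta_t=0$, on $[0,\tau_0]$. On this interval, $\hth_t>0$ forces $Le(t)+\kappa\ge R^2/4$. Hence
\begin{equation}\label{E:early}
|\hth_t-\theta_t|\le C(e(t)+\kappa),\qquad 0\le t\le\tau_0 .
\end{equation}
For $R=0$ this holds trivially with $\tau_0=1$. We apply \eqref{E:basic} on $[0,\tau_0]$, and Lemma~\ref{L:reg}(a) with Proposition~\ref{P:switch} on $[\tau_0,1]$. This gives $\sup_{t\le1}e(t)\le C(e(0)+\kappa+\dfc_{[0,1]})$, which has $L^2(\Prob)$ norm at most $C\delta$.

\subsubsection{Part (ii) for $t\ge1$}
Fix $t\ge1$, $T\ge1$ and a realization of the particles. Let $I=[t-1,t+T]$. Take a controlled solution that starts from $\hmu_{t-1}$ at time $t-1$ and uses the multiplier $\hth$. Let $\nu$ be its value at time $t$. By Lemma~\ref{L:reg}, the density of $\nu$ has $H^1$ norm at most $C_0$. By \eqref{E:basic}, whose last term vanishes, $W_1(\hmu_t,\nu)\le C\dfc_I$. For $0\le s\le T$, Propositions~\ref{P:switch} and~\ref{P:contr} now give
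\begin{align*}
e(t+s)&\le W_1(\hmu_{t+s},S_s\nu)+W_1(S_s\nu,S_s\mu_t)\\
&\le C_T(\kappa+\dfc_I)+C_1e^{-cs}e(t),
\end{align*}
where $C_1$ does not depend on $T$. The last bound no longer involves $\nu$. By Proposition~\ref{P:defect}, the function $a(t)=\|e(t)\|_{L^2(\Prob)}$ satisfies
\[
a(t+s)\le C_1e^{-cs}a(t)+C_T\delta,\qquad t\ge1,\quad 0\le s\le T.
\]
Choose $T$ with $C_1e^{-cT}\le1/2$. Induction gives $a(1+kT)\le C\delta$ for all integers $k\ge0$, and one more application covers the intermediate times. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{T:lower}}\label{S:plower}
Let $\mathcal E=\sup_m\E e(m\eta)$. If $S$ is the difference between the means of $\hmu_0$ and $\mu_0$, then $e(0)\ge|S|$. Since $\E S^2=\operatorname{Var}(\mu_0)/N$ and $\E S^4\le C/N^2$, H\"older's inequality gives
\[
\mathcal E\ge(\E S^2)^{3/2}(\E S^4)^{-1/2}\ge c_{\mu_0}N^{-1/2}.
\]

For the step size, take $\psi(x)=\cos(2\pi x/L)$ and $m=\lfloor\tau_0/\eta\rfloor$. Let $z_\ell^k$ be the argument of $\Pi$ at step $\ell$ of \eqref{E:alg}, and let $d_\ell^k=\operatorname{dist}(z_\ell^k,\Xi)$. Then $\psi(\Pi z_\ell^k)-\psi(z_\ell^k)=1-\psi(d_\ell^k)\ge0$. A Taylor expansion of $\psi(z_\ell^k)$ and Eq.~\eqref{E:drift} below give
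\begin{align*}
\E\langle\psi,\hmu^N_{\ell+1}-\hmu^N_\ell\rangle={}&\eta\,\E\big[\sigma\langle\psi'',\hmu^N_\ell\rangle-\Phi(\hmu^N_\ell,\hth^N_\ell)[\psi']\big]\\
&+\frac1N\sum_k\E[1-\psi(d_\ell^k)]+O(\eta\mathcal E+\eta^2).
\end{align*}
Sum over $\ell<m$ and subtract the weak equation for $\mu$ on $[0,m\eta]$, where $\theta$ is constant. Replacing $\mu_s$ by $\mu_{\eta\lfloor s/\eta\rfloor}$ in its time integral costs at most $C\eta\int_0^1\|q_s\|_1\dd s\le C\eta$. By \eqref{E:flux} and \eqref{E:early}, we obtain
\begin{equation}\label{E:low}
\frac1N\sum_k\sum_{\ell<m}\E[1-\psi(d_\ell^k)]\le C(\mathcal E+\eta).
\end{equation}

Fix $k$ and let $\eta$ be small. If $d_\ell^k>0$, the particle is at an endpoint at step $\ell+1$. With conditional probability at least $c$, we then have $d_{\ell+1}^k\in[\sqrt{\sigma\eta},4\sqrt{\sigma\eta}]$. Together with the overshoot bound \eqref{E:over}, applied conditionally at each endpoint, this gives
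\[
\E[1-\psi(d^k_{\ell+1})]\ge c\eta\,\Prob(d_\ell^k>0)\ge c\sqrt\eta\,\E d_\ell^k .
\]
Since the particle stays in $\Xi$,
\[
\sum_{\ell<m-1}d_\ell^k\ge\Big(\sqrt{2\sigma\eta}\,\Big|\sum_{\ell<m-1}\zeta_\ell^k\Big|-L-M\Big)_+ .
\]
The right side has expectation at least $c$. So \eqref{E:low} implies $c\sqrt\eta\le C(\mathcal E+\eta)$, which gives $\mathcal E\ge c\sqrt\eta$ for small $\eta$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{P:steady} and Corollary~\ref{C:opt}}\label{S:psteady}
Let $\mathcal F_0$ be the sum of the first two terms of \eqref{E:free}. It is weakly continuous, and it is convex by \eqref{E:G}. The entropy is lower semicontinuous and strictly convex. Hence $\mathcal F$ has a unique minimizer $\mu_*$. For $\bar\mu=(\mu+\mu_*)/2$, the inequality $\mathcal F(\bar\mu)\ge\mathcal F(\mu_*)$ and Pinsker's inequality give
\begin{equation}\label{E:pinsker}
\mathcal F(\mu)-\mathcal F(\mu_*)\ge\sigma\big(D_{\rm KL}(\mu\|\bar\mu)+D_{\rm KL}(\mu_*\|\bar\mu)\big)\ge\frac\sigma4\|p-p_*\|_1^2 .
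\end{equation}

Consider any solution. Away from $t=0$, its density is bounded in $H^1$ and bounded below, and $\partial_tp$ is bounded in the dual of $H^1$. The chain rule therefore gives $\frac{\mathrm d}{\mathrm dt}\int p\log p=-\int qp'/p$. The penalty has derivative $\theta_t\frac{\mathrm d}{\mathrm dt}G(\mu_t)$ almost everywhere, because $\frac{\mathrm d}{\mathrm dt}G(\mu_t)=0$ almost everywhere on $\{G(\mu_t)=R^2/2\}$. Using \eqref{E:quant} for $E_\gamma$ and $G$, we get
\[
\frac{\mathrm d}{\mathrm dt}\mathcal F(\mu_t)=-\int_\Xi\frac{q_t^2}{p_t}.
\]

Let $\Psi_t$ be a primitive of $v_t$, and let $\nu_t\propto e^{-\beta\Psi_t}$ be the Gibbs measure on $\Xi$. By \eqref{E:G} and \eqref{E:rule}, $\Psi_t$ is a subgradient of $\mathcal F_0$ at $\mu_t$. Hence
\[
\mathcal F(\mu_*)-\mathcal F(\mu_t)\ge\sigma D_{\rm KL}(\mu_*\|\nu_t)-\sigma D_{\rm KL}(\mu_t\|\nu_t)\ge-\sigma D_{\rm KL}(\mu_t\|\nu_t).
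\]
The uniform law on $[0,L]$ satisfies the logarithmic Sobolev inequality $\operatorname{Ent}(f^2)\le2L^2\pi^{-2}\E[(f')^2]$. Multiplying its density by $e^{-\beta\Psi_t}$ multiplies the constant by at most $e^{\beta\operatorname{osc}\Psi_t}\le e^{\beta ML}$. Both facts are in \cite[Ch.~5]{BGL}. They give
\[
\sigma D_{\rm KL}(\mu_t\|\nu_t)\le\frac1{2\alpha}\int_\Xi\frac{q_t^2}{p_t}.
\]
Since $\mathcal F(\mu_1)\le C$ by Lemma~\ref{L:reg}, we conclude that $\mathcal F(\mu_t)-\mathcal F(\mu_*)\le Ce^{-2\alpha t}$ for $t\ge1$. The asserted convergence follows from \eqref{E:pinsker}.

By continuity of $S_s$, we have $S_s\mu_*=\lim_{t\to\infty}\mu_{t+s}=\mu_*$. No other steady state exists, since every solution tends to $\mu_*$. For the constant solution, $q_t=0$ and \eqref{E:rule} hold at almost every $t$. Taking $\theta_*=\theta_t$ at one such time gives the formula for $p_*$. If $h\ge h_R$, then $\mu_*\in\mathcal P_R$ by Theorem~\ref{T:main}(iii), and the penalty vanishes on $\mathcal P_R$. This proves the proposition.

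The maps $G$, $\mu\mapsto K_\mu$ and $E_\gamma$ are Lipschitz in $W_1$, with constants $L$, $D^2$ and $M_0$. For the corollary it therefore suffices to bound $E_\gamma(\mu_*)-E_\gamma(\mu^\circ)$, where $\mu^\circ$ solves \eqref{E:problem}. Let $\lambda=\min\{1,R/L\}$, and let $\nu$ have the quantile function
\[
u\mapsto(1-\sigma)Q_{\mu^\circ}(u)+\sigma\big((1-\lambda)Y(u)+\lambda Lu\big).
\]
Then $\nu\in\mathcal P_R$ and $W_1(\nu,\mu^\circ)\le\sigma L$, and the density of $\nu$ is at most $\beta/(\lambda L)$. Since $\int p_*\log p_*\ge-\log L$, the inequality $\mathcal F(\mu_*)\le\mathcal F(\nu)$ gives
\[
E_\gamma(\mu_*)-E_\gamma(\mu^\circ)\le\sigma\big(M_0L+\log(\beta/\lambda)\big).
\]
This proves the corollary. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{P:defect}}
Constants in this proof may depend on $T$. Denote the reference points by $\bar\xi^j$ and their empirical measure by $\bar\mu$. Enlarge $I$ so that it starts at a grid point, and relabel that point as time $0$. Only steps $m\le m_0=\lceil(T+1)/\eta\rceil$ are then involved. We have
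\[
\mathcal R_{0,t}(\psi)=\mathcal R_{0,s}(P_{t-s}\psi)+\mathcal R_{s,t}(\psi),
\]
and $|\mathcal R_{m\eta,t}(\psi)|\le C\sqrt\eta$ for $m\eta\le t<(m+1)\eta$. It thus suffices to bound $\max_{m\le m_0}\sup_{\psi\in\mathcal L}|\mathcal R_{0,m\eta}(\psi)|$.

Let $\mathcal G_\ell$ be generated by the reference points, the initial configuration, the training set (if $n<\infty$), and all draws before step $\ell$. Put
\[
\bar v_\ell^k=\E[\hv_\ell^k\mid\mathcal G_\ell],\qquad z_\ell^k=\xi_\ell^k-\eta\hv_\ell^k+\sqrt{2\sigma\eta}\,\zeta_\ell^k,\qquad \psi_j=P_{j\eta}\psi .
\]
For $j=m-\ell\ge1$, omitting the index $k$, we have
\[
\psi_{j-1}(\xi_{\ell+1})-\psi_j(\xi_\ell)+\eta\bar v_\ell\psi_j'(\xi_\ell)=\mathsf E_1+\mathsf E_2+\mathsf E_3,
\]
where
\begin{align*}
\mathsf E_1&=\psi_{j-1}(\Pi z_\ell)-\psi_{j-1}(z_\ell),\\
\mathsf E_2&=\psi_{j-1}(z_\ell)-\psi_j(\xi_\ell-\eta\hv_\ell)-\eta(\hv_\ell-\bar v_\ell)\psi_j'(\xi_\ell),\\
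\mathsf E_3&=\psi_j(\xi_\ell-\eta\hv_\ell)-\psi_j(\xi_\ell)+\eta\hv_\ell\psi_j'(\xi_\ell).
\end{align*}
We average this identity over $k$ and sum it over $\ell<m$. We show that the left side is then close to $\mathcal R_{0,m\eta}(\psi)$, and that each term on the right is small.

\subsubsection{The drift}
Let $b_n(x,\mu)$ be the mean of $\partial_\xi J(x,\mu;\omega)$ over pairs from the training set, with $b_\infty=b$. Lemma~\ref{L:sink} gives
\begin{equation}\label{E:drift}
\begin{split}
\Big|\frac1N\sum_k\bar v_\ell^k\phi(\xi_\ell^k)-\Phi(\hmu^N_\ell,\hth^N_\ell)[\phi]\Big|\le{}&\|\phi\|_\infty\big(\|b_n-b\|_\infty+hW_1(\bar\mu,\mu_0)\big)\\
&+h\varepsilon\|\phi'\|_\infty .
\end{split}
\end{equation}
Here $(b_n-b)(x,\mu)=f_1(x)+\int f_2(x+x')\mu(\mathrm dx')$. At each point, each of $f_1,f_1',f_2,f_2'$ is the error of a $V$-statistic of order two with a bounded kernel. Its bias is $O(1/n)$, and its variance is $O(1/n)$ by the Efron--Stein inequality. Since $\sup|f|\le|f(0)|+\int|f'|$, we get $\E\|b_n-b\|_\infty^2\le C/n$.

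For $(j-1)\eta<s\le j\eta$, Eq.~\eqref{E:heat} gives $\|\psi_j'-(P_s\psi)'\|_\infty\le C\sqrt{\eta/s}$. It also gives $\eta\sum_{j=1}^{m_0}\|\psi_j''\|_\infty\le C$. So the summed left side differs from $\mathcal R_{0,m\eta}(\psi)$ by at most
\[
C\big(\|b_n-b\|_\infty+W_1(\bar\mu,\mu_0)+\varepsilon+\sqrt\eta\big),
\]
which has $L^2(\Prob)$ norm at most $C\delta$.

\subsubsection{Upper bounds on $\mathsf E_1$ and $\mathsf E_3$}
We have $|\mathsf E_3|\le C\eta^2(j\eta)^{-1/2}$, and these terms sum to $O(\eta)$. Let $d_\ell^k=\operatorname{dist}(z_\ell^k,\Xi)$ and $f(d)=d+d^2/\sqrt\eta$. Then $|\mathsf E_1|\le Cj^{-1/2}f(d_\ell^k)$. For $j=1$ this is the Lipschitz bound. For $j\ge2$ it follows from \eqref{E:heat}, because $\psi'_{j-1}$ vanishes at both endpoints. The following lemma bounds the sum.

\begin{lemma}\textsc{(Accumulated Projection Error)}\label{L:proj}
With the notation above,
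\[
\Big\|\max_{m\le m_0}\frac1N\sum_k\sum_{\ell<m}\frac{f(d_\ell^k)}{\sqrt{m-\ell}}\Big\|_{L^2(\Prob)}\le C\big(\sqrt\eta+N^{-1/2}\big).
\]
\end{lemma}

\subsubsection{Upper bound on $\mathsf E_2$}
Let $\mathcal N_m(\psi)$ be the averaged sum of the terms $\mathsf E_2$. It is linear in $\psi$ and vanishes on constants. Let $\chi_i(x)=\cos(i\pi x/L)$ and $\lambda_i=\sigma(i\pi/L)^2$. Each $\psi\in\mathcal L$ has an expansion $\sum_ic_i\chi_i$ with $\sum_ii^2c_i^2\le C$. Hence
\begin{equation}\label{E:fourier}
\sup_{\psi\in\mathcal L}\mathcal N_m(\psi)^2\le C\sum_{i\ge1}i^{-2}\mathcal N_m(\chi_i)^2 .
\end{equation}
Fix $i$. Then $\mathcal N_m(\chi_i)=\sum_{\ell<m}e^{-\lambda_i\eta(m-\ell-1)}\mathsf m_\ell$, with the martingale differences
\[
\mathsf m_\ell=\frac1N\sum_k\big[\chi_i(z_\ell^k)-P_\eta\chi_i(\xi_\ell^k-\eta\hv_\ell^k)\big]-\frac{\eta e^{-\lambda_i\eta}}N\sum_k(\hv_\ell^k-\bar v_\ell^k)\chi_i'(\xi_\ell^k).
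\]
Given $\mathcal G_\ell$ and $\omega_\ell$, the terms of the first sum are independent and centered, with $L^8$ norms at most $C\min\{1,i\sqrt\eta\}$. The second part is at most $C\sqrt\eta\min\{1,i\sqrt\eta\}$ in absolute value. The inequalities of Burkholder and Minkowski give
\[
\Big\|\max_m\Big|\sum_{\ell<m}X_\ell\Big|\Big\|_8\le C\Big(\sum_\ell\|X_\ell\|_8^2\Big)^{1/2}
\]
for any martingale differences $X_\ell$. In particular, $\|\mathsf m_\ell\|_8\le C\delta\min\{1,i\sqrt\eta\}$.

Divide the steps into blocks of length $\lceil1/(i^2\eta)\rceil$. There are at most $Ci^2$ blocks. In each block, the largest absolute partial sum of the $\mathsf m_\ell$ has $L^8$ norm at most $C\delta$. The maximum $H_i$ of these quantities over all blocks thus satisfies $\|H_i\|_8\le C\delta i^{1/4}$. The weights $e^{-\lambda_i\eta(m-\ell-1)}$ are monotone and change by a factor of at least $e^{c}$ across each block. Summation by parts in each block gives $\max_m|\mathcal N_m(\chi_i)|\le CH_i$. By \eqref{E:fourier},
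\[
\E\max_{m\le m_0}\sup_{\psi\in\mathcal L}\mathcal N_m(\psi)^2\le C\delta^2\sum_{i\ge1}i^{-3/2}\le C\delta^2 .
\]
This completes the proof. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{P:switch}}
Constants in this proof may depend on $B$. If $R=0$, the two multipliers agree and \eqref{E:basic} suffices. Let $R>0$. It is enough to treat $I=[0,\tau]$ for a small constant $\tau\le1$, since the estimate can then be iterated. Put $e(t)=W_1(\hmu_t,\mu_t)$, $r_t=W_2(\mu_t,\mu_0)$, and
\[
\Delta_t=\int_0^t(\hth_s-\theta_s)\dd s,\qquad g_t=(x-T_{\mu_t})p_t,\qquad w_t=F_{\hmu_t}-F_{\mu_t}-\Delta_tg_t .
\]
The term $\Delta_tg_t$ is the first-order effect of using the wrong multiplier. Since $T_{\mu_t}$ is monotone, the supremum norm and the total variation of $g_t$ are at most $C$. Also,
\begin{equation}\label{E:ew}
e(t)\le\|w_t\|_1+L|\Delta_t| .
\end{equation}

\subsubsection{Upper bound on $w_t$}
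Fix $t$ and $\psi\in\mathcal L$. Let $\phi_s=(P_{t-s}\psi)'$ and
\[
\Gamma(s)=\int_\Xi\phi_sg_s\dd x=\int_0^1\phi_s(Q_s)(Q_s-Y)\dd u .
\]
By Lemma~\ref{L:reg}, $s\mapsto\mu_s$ is $C$-Lipschitz in $W_1$. The second expression for $\Gamma$ shows that the motion of $\mu_s$ contributes at most $C(1+\|\phi_s'\|_\infty)$ to $|\Gamma'(s)|$. The motion of $\phi_s$ contributes $\sigma|\int\phi_s''g_s|$, which is at most $C\|\phi_s'\|_\infty$ after an integration by parts. Thus $\Gamma$ is absolutely continuous, and $|\Gamma'(s)|\le C(t-s)^{-1/2}$.

Subtracting the identities that define the defects of the two pairs gives
\begin{align*}
\langle\psi,\hmu_t-\mu_t\rangle={}&\langle P_t\psi,\hmu_s-\mu_s\rangle\big|_{s=0}+\mathcal R_{0,t}(\psi)\\
&-\int_0^t\big(\Phi(\hmu_s,\hth_s)-\Phi(\mu_s,\hth_s)\big)[\phi_s]\dd s-\int_0^t\Gamma(s)\dd\Delta_s .
\end{align*}
The last integral equals $\Delta_t\Gamma(t)-\int_0^t\Delta_s\Gamma'(s)\dd s$. Moreover, $\langle\psi,\hmu_t-\mu_t\rangle+\Delta_t\Gamma(t)=-\int\psi'w_t$. Taking the supremum over $\psi$ and using \eqref{E:flux}, we obtain
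\begin{equation}\label{E:w}
\sup_I\|w_t\|_1\le e(0)+\dfc_I+C\sqrt\tau\,\sup_I\big(e(t)+|\Delta_t|\big).
\end{equation}

\subsubsection{Expansion of the constraint}
Fix $t$, write $F=F_{\mu_t}$, and omit the subscript $t$. We have $\int(T_\mu-x)g=-r^2$. So \eqref{E:G} gives
\[
G[F+\Delta g]-G[F]+r^2\Delta=\int_0^L\int_{F(x)}^{F(x)+\Delta g(x)}\big(Y(u)-Y(F(x))\big)\dd u\dd x .
\]
Let $\lambda=|\Delta|\|g\|_\infty$. Using $|g|\le Lp$ and the substitution $u=F(x)$, we see that the right side lies between $0$ and
\[
L|\Delta|\int_0^1\big(Y(u+\lambda)-Y(u-\lambda)\big)\dd u\le2L^2\lambda|\Delta|\le C_2\Delta^2 .
\]
This step uses only the monotonicity of $Y$. Let $\widetilde G_t$ be the number that governs $\hth_t$. Since $G[\cdot]$ is $L$-Lipschitz,
\begin{equation}\label{E:expand}
\big|\widetilde G_t-G(\mu_t)+r_t^2\Delta_t\big|\le\kappa+L\|w_t\|_1+C_2\Delta_t^2 .
\end{equation}

\subsubsection{Upper bound on $\Delta_t$}
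Choose $\tau$ with $h\tau\le\min\{1/2,R^2/(2C_2)\}$. Then $|\Delta_t|$ obeys the same bound on $I$. Consider a time at which both rules hold and $\Delta_t(\hth_t-\theta_t)>0$.

If $\Delta_t>0$, then $\hth_t>0$ and $\theta_t<h$, so $\widetilde G_t\ge R^2/2\ge G(\mu_t)$. If $\Delta_t<0$, these inequalities are reversed. In both cases $\widetilde G_t-G(\mu_t)$ and $r_t^2\Delta_t$ cannot cancel. The left side of \eqref{E:expand} is therefore at least
\[
\tfrac12|R^2-r_t^2|+r_t^2|\Delta_t|\ge R^2|\Delta_t| .
\]
Hence, at almost every time at which $|\Delta_t|$ has a positive derivative,
\begin{equation}\label{E:Delta}
|\Delta_t|\le2R^{-2}\big(\kappa+L\sup_{s\in I}\|w_s\|_1\big).
\end{equation}
As $\Delta$ is absolutely continuous and $\Delta_0=0$, the bound \eqref{E:Delta} holds throughout $I$. Insert \eqref{E:ew} and \eqref{E:Delta} into \eqref{E:w}, and decrease $\tau$ to absorb $\sup_I\|w_t\|_1$. This gives $\sup_Ie\le C(e(0)+\kappa+\dfc_I)$. \hfill$\blacksquare$

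\subsection{Proof of Proposition~\ref{P:contr}}
Let $Q_*$ and $\varrho_*$ correspond to $\mu_*$. By Proposition~\ref{P:steady}, $p_*$ and $\varrho_*$ are $C$-Lipschitz and lie between $c$ and $C$, and
\begin{equation}\label{E:stat}
\sigma\varrho_*'+b(Q_*,\mu_*)+\theta_*(Q_*-Y)=0 .
\end{equation}

\subsubsection{Convergence of the coefficients}
Consider any solution. The interpolation inequality $\|f\|_\infty\le C\|f\|_1^{1/3}\|f\|_{H^1}^{2/3}$, Lemma~\ref{L:reg} and Proposition~\ref{P:steady} give $\|p_t-p_*\|_\infty\le Ce^{-\alpha t/3}$ for $t\ge1$. Therefore
\begin{equation}\label{E:unif}
\|Q_t-Q_*\|_\infty+\|\varrho_t-\varrho_*\|_\infty\le Ce^{-\alpha t/3},\qquad t\ge1 .
\end{equation}
We claim that
\begin{equation}\label{E:theta}
\sup_{t\ge1}\Big|\int_1^t(\theta_s-\theta_*)\dd s\Big|\le C .
\end{equation}
This is trivial for $R=0$. Let $R>0$ and $r_*=\|Q_*-Y\|_2$. If $r_*\le R/2$, then \eqref{E:unif} shows that $\theta_s=\theta_*=0$ for almost all $s\ge C$. Otherwise, combine \eqref{E:quant} and \eqref{E:stat} to get
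\[
(\theta-\theta_*)(Q_*-Y)=-\partial_tQ-\sigma(\varrho-\varrho_*)'-\big(b(Q,\mu)-b(Q_*,\mu_*)\big)-\theta(Q-Q_*).
\]
Multiply by $Q_*-Y$ and integrate over $(0,1)\times[1,t]$. The time derivative contributes at most $L^2$. In the second term we integrate by parts, using that $Q_*-Y$ is bounded by $L$ and has total variation at most $2L$. By \eqref{E:unif}, all remaining terms are bounded by $C$. Since $r_*>R/2$, this proves \eqref{E:theta}.

\subsubsection{Coercivity at the steady state}
For $Z\in H_0^1(0,1)$, let
\[
\mathcal Q(Z)=\sigma\int_0^1\varrho_*^2(Z')^2+\int_0^1\big(\partial_xb(Q_*,\mu_*)+\theta_*\big)Z^2 .
\]
The function $f=\varrho_*Z^2$ is nonnegative and vanishes at $0$ and $1$. Since $Y$ is nondecreasing, $\int Yf'\le0$. Multiply \eqref{E:stat} by $f'$ and integrate by parts, using $Q_*'\varrho_*=1$. This gives
\[
\sigma\int_0^1\varrho_*'(\varrho_*Z^2)'\le\int_0^1\big(\partial_xb(Q_*,\mu_*)+\theta_*\big)Z^2 .
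\]
Completing the square, we find
\begin{equation}\label{E:coerc}
\mathcal Q(Z)\ge\sigma\int_0^1\big((\varrho_*Z)'\big)^2\ge c\|Z\|_{H^1}^2 .
\end{equation}
The last step uses Poincar\'e's inequality for $\varrho_*Z$ and the bounds on $\varrho_*$.

\subsubsection{Contraction in $W_2$}
Let $Z=Q-\tilde Q$ for the solutions starting from $\nu$ and $\tilde\nu$. Differentiate $b$ along the segment of quantile functions from $\tilde Q$ to $Q$. The term containing $\partial_1\partial_2U$ is nonnegative, so \eqref{E:unif} gives
\[
\int_0^1\big(b(Q,\mu)-b(\tilde Q,\tilde\mu)\big)Z\ge\int_0^1\partial_xb(Q_*,\mu_*)Z^2-Ce^{-\alpha t/3}\|Z\|_2^2 .
\]
By \eqref{E:two}, for almost every $t\ge1$,
\[
\frac12\frac{\mathrm d}{\mathrm dt}\|Z\|_2^2\le-\mathcal Q(Z)+Ce^{-\alpha t/3}\|Z\|_{H^1}^2+\Big(\theta_*-\frac{\theta_t+\tilde\theta_t}2\Big)\|Z\|_2^2 .
\]
By \eqref{E:coerc}, there is a constant $t_1\ge1$ after which the first two terms sum to at most $-c\|Z\|_2^2$. The coefficient of the last term has bounded time integrals by \eqref{E:theta}. Using Lemma~\ref{L:quant} on $[1,t_1]$, we obtain
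\begin{equation}\label{E:W2}
\|Z_t\|_2\le Ce^{-ct}\|Z_1\|_2,\qquad t\ge1 .
\end{equation}

\subsubsection{From $W_1$ to $W_2$}
We may assume $\nu\ne\tilde\nu$. Proposition~\ref{P:switch} gives $\|Z_t\|_1\le a$ on $[0,1]$, where $a=C_BW_1(\nu,\tilde\nu)$. On $[1/2,1]$ both densities are bounded below, so \eqref{E:two} gives
\[
\frac{\mathrm d}{\mathrm dt}\|Z\|_2^2\le-c\|Z'\|_2^2+C\|Z\|_2^2 .
\]
By Nash's inequality $\|Z\|_2^3\le2\|Z\|_1^2\|Z'\|_2$, the function $f(t)=\|Z_t\|_2^2/a^2$ satisfies $f'\le-cf^3+Cf$ on $[1/2,1]$. This forces $f(1)\le C$, whatever the value of $f(1/2)$. Thus $\|Z_1\|_2\le Ca$. Since $W_1\le W_2$, the proposition follows from \eqref{E:W2}. \hfill$\blacksquare$

\section{Proofs of auxiliary results}\label{S:aux}

\subsection{Proof of Lemma~\ref{L:sink}}
We may assume $\varepsilon>0$. The optimality conditions give $\varpi^{kj}=a_kc_je^{t_kx'_j}$, with $t_k=2x_k/\varepsilon$ and $a_k,c_j>0$. Let $\Lambda(t)=\log\sum_jc_je^{tx'_j}$. Its Legendre transform $\Lambda^*$ is finite at every $x_j'$. Put
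\[
I_k(x)=\Lambda(t_k)+\Lambda^*(x)-t_kx\ge0 .
\]
If $X$ has the law $N\sum_j\varpi^{kj}\delta_{x'_j}$, then $I_k(x)=\sup_s\{sx-\log\E e^{sX}\}$. Chernoff's bound gives
\[
\min\{\Prob(X\le x),\Prob(X\ge x)\}\le e^{-I_k(x)} .
\]
Hence $\Prob(I_k(X)\ge s)\le2e^{-s}$, and $\E I_k(X)\le2$. The two plans have the same marginals, so
\[
0\le\sum_{k,j}(\varpi^{kj}-\varpi_\circ^{kj})|x_k-x'_j|^2=\varepsilon\sum_{k,j}(\varpi^{kj}-\varpi_\circ^{kj})I_k(x'_j)\le2\varepsilon .
\]
Equivalently, the linear form $\mathcal A(\phi)=\sum_{k,j}(\varpi_\circ^{kj}-\varpi^{kj})\phi(x_k)x'_j$ satisfies $\mathcal A(\mathrm{id})\le\varepsilon$. By the rearrangement inequality, $\mathcal A$ is nonnegative on nondecreasing functions. Applying this to $\|\phi'\|_\infty\,\mathrm{id}\pm\phi$ gives $|\mathcal A(\phi)|\le\varepsilon\|\phi'\|_\infty$, which is the second assertion. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{L:reg}}
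(a) Extend $\mu_t$ evenly and the flux $\Phi_t=\Phi(\mu_t,\theta_t)$ oddly to the circle $\real/2L\mathbb Z$. If $\nu$ is the initial measure, zero defect gives
\[
\mu_t=P_t\nu+\int_0^t\partial_xP_{t-s}\Phi_s\dd s .
\]
For $t\le1$, the heat kernel $k_t$ of the circle satisfies $\|k_t'\|_1\le Ct^{-1/2}$ and $\|k_t\|_{H^1}\le Ct^{-3/4}$. The first bound shows that $\mu_t$ has a density for $t>0$. Hence $\Phi_s=v_sp_s$. Because $T_{\mu_s}$ is monotone, the supremum norm and the total variation of $v_s$ are at most $C$. The second bound therefore gives
\[
\|\partial_xP_t(v_sf)\|_{H^1}\le Ct^{-3/4}\|f\|_{H^1},\qquad t\le1 .
\]
Regard $v$ as given and iterate the linear integral equation for $p$. The remainder tends to zero in $L^1$. For $i\ge1$, the $i$th term has $H^1$ norm at most $C^it^{i/4-1}/\Gamma(i/4)$, where $\Gamma$ is now Euler's function. Summation gives $\|p_t\|_{H^1}\le C_0t^{-3/4}$ for $t\le1$. For later times we restart at $t-1$. If the initial density is in $H^1$, the first term is bounded by $CB$, and so is the sum for $t\le1$.

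Differentiating the integral equation gives $\partial_tp=\partial_x(\sigma p'+vp)$ on the circle. Testing with $\psi\in\mathcal L$ gives $\partial_tF_{\mu_t}=q_t$. The parabolic Harnack inequality \cite{AS} states that a nonnegative weak solution of this equation on $(0,\infty)\times\real$ with $|v|\le M$ satisfies $\max_\Xi p_{\tau/2}\le C_\tau\min_\Xi p_\tau$. Since $\max_\Xi p_{\tau/2}\ge1/L$, a shift of time gives the lower bound.

(b) The identity $\partial_tF_{\mu_t}=q_t$ implies the weak form of \eqref{E:pdea}--\eqref{E:pdeb}. Conversely, the weak form with $\psi=\cos(i\pi x/L)$ and variation of constants give $\mathcal R_{s,t}(\psi)=0$. Cosine expansion extends this to $\mathcal L$.

(c) Run the particle system with $\varepsilon=0$, $n=\infty$ and $\eta=1/N$, from configurations whose empirical measures tend to the given initial measure. By Proposition~\ref{P:defect}, along a subsequence, the defects on all bounded intervals and the tolerances tend to zero almost surely. Fix such a realization. For $s\le t$,
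\[
W_1(\hmu_s,\hmu_t)\le C\sqrt{t-s}+M(t-s)+\dfc_{[s,t]} .
\]
By the Arzel\`a--Ascoli argument, a further subsequence of $\hmu$ converges locally uniformly to a continuous curve $\mu$. We may also assume that $\hth$ converges weakly-$*$ in $L^\infty$ to some $\theta$. The flux is Lipschitz in the measure and affine in the multiplier, so the limit has zero defect.

On a compact subset of $\{t:G(\mu_t)<R^2/2\}$, we eventually have $\hth=0$. On a compact subset of $\{t:G(\mu_t)>R^2/2\}$, we eventually have $\hth=h$. For $R=0$, $\hth\equiv h$. Thus the limit satisfies \eqref{E:rule}. For a prescribed $\theta$, use its averages over the time steps as multipliers; they converge to $\theta$ in $L^1_{\rm loc}$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{L:quant}}
For $\chi\in C^1[0,1]$ we have $\int_0^1\chi'Q_t\dd u=L\chi(1)-\int_0^L\chi(F_{\mu_t})\dd x$. Its time derivative is
\[
-\int_0^L\chi'(F_{\mu_t})q_t\dd x=-\int_0^1\chi'\cdot(q_t/p_t)\circ Q_t\dd u .
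\]
By Lemma~\ref{L:reg}, $(q_t/p_t)\circ Q_t$ is bounded in $L^2$, locally uniformly in $t>0$. Since $(p'/p)\circ Q=\varrho'$, this proves \eqref{E:quant}.

Subtract the equations for two solutions and pair the result with $Z$. As $\varrho-\tilde\varrho=-\varrho\tilde\varrho Z'$, the diffusion term gives $-\sigma\int\varrho\tilde\varrho(Z')^2$. For the transport term,
\[
\int_0^1\big(\theta(Q-Y)-\tilde\theta(\tilde Q-Y)\big)Z=\frac{\theta+\tilde\theta}2\|Z\|_2^2+(\theta-\tilde\theta)\big(G(\mu)-G(\tilde\mu)\big).
\]
The last product is nonnegative by \eqref{E:rule}, which proves \eqref{E:two}. The right side of \eqref{E:two} is at most $C\|Z\|_2^2$. Gronwall's lemma and continuity at $t=0$ give the $W_2$ bound, and hence uniqueness of the curve. The multiplier is then determined almost everywhere, by \eqref{E:quant} where $Q_t\ne Y$ and by \eqref{E:rule} elsewhere. \hfill$\blacksquare$

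\subsection{Proof of Lemma~\ref{L:proj}}
Let $\zeta$ be a standard Gaussian, $x\ge-M\eta$, and $a=(x+\sqrt{2\sigma\eta}\,\zeta)_-$. The mean excess of a standard Gaussian over a level is bounded, uniformly over levels at least $-M/\sqrt{2\sigma}$. Hence
\begin{equation}\label{E:over}
\E(a-s)_+\le C\sqrt\eta\,\Prob(a>s),\qquad s\ge0 .
\end{equation}
Multiplying by $s^{i-1}$ and integrating gives $\E a^{i+1}\le C\sqrt\eta\,\E a^i$ for $i=1,2,3$. In particular,
\begin{equation}\label{E:fmom}
\E f(a)\le C\,\E a,\qquad \E f(a)^2\le C\sqrt\eta\,\E a .
\end{equation}

By symmetry, it suffices to treat overshoots at the endpoint $0$. For each $k$, define a chain by $X_0=0$ and
\[
X_{\ell+1}=\Pi\big(X_\ell-M\eta+\sqrt{2\sigma\eta}\,\zeta_\ell^k\big),\qquad a_\ell=\big(X_\ell-M\eta+\sqrt{2\sigma\eta}\,\zeta_\ell^k\big)_- .
\]
Since $\Pi$ is monotone, $X_\ell\le\xi_\ell^k$ and $(z_\ell^k)_-\le a_\ell$. These chains are independent for different $k$. It remains to bound the average over $k$ of
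\[
A_m^k=\sum_{\ell<m}(m-\ell)^{-1/2}f(a_\ell).
\]

Fix $\ell<m_0$. Let $\lambda=L\sqrt{(\ell+1)/m_0}\le L$ and $\chi(x)=(\lambda-x)_+^2$. We have $\chi(\Pi z)\le\chi(z)-2\lambda z_-$, and $\chi'$ is $2$-Lipschitz. Thus $\E\chi(X_{i+1})\le\E\chi(X_i)+C\eta-2\lambda\E a_i$. Summing over $i\le\ell$ gives
\[
\sum_{i\le\ell}\E a_i\le\frac{\lambda^2+C(\ell+1)\eta}{2\lambda}\le C\sqrt{(\ell+1)\eta}.
\]
The chain is monotone and starts at its lowest state, so it is stochastically increasing. Hence $\E a_i$ is nonincreasing, and $\E a_\ell\le C\sqrt{\eta/(\ell+1)}$. By \eqref{E:fmom},
\[
\E A_m^k\le C\sqrt\eta\sum_{\ell<m}(m-\ell)^{-1/2}(\ell+1)^{-1/2}\le C\sqrt\eta .
\]
By monotonicity and the Markov property, the conditional expectation of the terms of $A_m^k$ after step $\ell$, given $\zeta_0^k,\dots,\zeta_\ell^k$, is at most $\E A^k_{m-\ell-1}\le C\sqrt\eta$. Expanding the square gives
\[
\E(A_m^k)^2\le\sum_{\ell<m}\frac{\E f(a_\ell)^2}{m-\ell}+C\sqrt\eta\,\E A_m^k\le C\eta .
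\]
Finally, independence over $k$ yields
\[
\E\max_{m\le m_0}\Big|\frac1N\sum_k(A_m^k-\E A_m^k)\Big|^2\le m_0\,\frac{C\eta}N\le\frac CN .
\]
Together with the bound on $\E A_m^k$, this proves the lemma. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{AL} M. Arnese and D. Lacker, \emph{Sharp propagation of chaos for mean field Langevin dynamics, control, and games}, arXiv:2603.10988.
\bibitem{AS} D. G. Aronson and J. Serrin, \emph{Local behavior of solutions of quasilinear parabolic equations}, Arch. Rational Mech. Anal. \textbf{25} (1967), 81--122.
\bibitem{Ass} M. A. Aboubacrine Assadek, \emph{A constrained Wasserstein gradient flow for mean-field Langevin dynamics}, arXiv:2610.06343.
\bibitem{BGL} D. Bakry, I. Gentil, and M. Ledoux, \emph{Analysis and geometry of Markov diffusion operators}, Springer, 2014.
\bibitem{BJ} O. Bencheikh and B. Jourdain, \emph{Weak and strong error analysis for mean-field rank based particle approximations of one dimensional viscous scalar conservation law}, arXiv:1910.11237.
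\bibitem{BCCH} P. Briand, P. Cardaliaguet, P.-\'E. Chaudru de Raynal, and Y. Hu, \emph{Forward and backward stochastic differential equations with normal constraints in law}, arXiv:1903.01114.
\bibitem{BCGL} P. Briand, P.-\'E. Chaudru de Raynal, A. Guillin, and C. Labart, \emph{Particles systems and numerical schemes for mean reflected stochastic differential equations}, arXiv:1612.06886.
\bibitem{BEL} S. Bubeck, R. Eldan, and J. Lehec, \emph{Sampling from a log-concave distribution with projected Langevin Monte Carlo}, arXiv:1507.02564.
\bibitem{CPT} G. Carlier, P. Pegon, and L. Tamanini, \emph{Convergence rate of general entropic optimal transport costs}, arXiv:2206.03347.
\bibitem{CRW} F. Chen, Z. Ren, and S. Wang, \emph{Uniform-in-time propagation of chaos for mean field Langevin dynamics}, arXiv:2212.03050.
\bibitem{Chi} L. Chizat, \emph{Mean-field Langevin dynamics: exponential convergence and annealing}, Trans. Mach. Learn. Res. (2022).
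\bibitem{CDG} M. Coghi, W. Dreyer, P. Gajewski, C. Guhlke, P. Friz, and M. Maurelli, \emph{A McKean--Vlasov SDE and particle system with interaction from reflecting boundaries}, arXiv:2102.12315.
\bibitem{Cor} Q. Cormier, \emph{On the stability of the invariant probability measures of McKean--Vlasov equations}, arXiv:2201.11612.
\bibitem{Cut} M. Cuturi, \emph{Sinkhorn distances: lightspeed computation of optimal transport}, NeurIPS, 2013.
\bibitem{DT} F. Delarue and A. Tse, \emph{Uniform in time weak propagation of chaos on the torus}, arXiv:2104.14973.
\bibitem{ENS} S. Eberle, B. Niethammer, and A. Schlichting, \emph{Gradient flow formulation and longtime behaviour of a constrained Fokker--Planck equation}, arXiv:1612.01427.
\bibitem{HST} P. D. Hinds, A. Sharma, and M. V. Tretyakov, \emph{Well-posedness and approximation of reflected McKean--Vlasov SDEs with applications}, arXiv:2412.20247.
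\bibitem{Jab} J.-F. Jabir, \emph{Diffusion processes with weak constraint through penalization approximation}, arXiv:1704.01505.
\bibitem{JMM} A. Javanmard, M. Mondelli, and A. Montanari, \emph{Analysis of a two-layer neural network via displacement convexity}, Ann. Statist. \textbf{48} (2020).
\bibitem{JR} B. Jourdain and J. Reygner, \emph{Propagation of chaos for rank-based interacting diffusions and long time behaviour of a scalar quasilinear parabolic equation}, arXiv:1211.4818.
\bibitem{KYNX} M. B. Khuzani, Y. Ye, S. Napel, and L. Xing, \emph{A mean-field theory for learning the Sch\"onberg measure of radial basis functions}, arXiv:2006.13330.
\bibitem{Lam} A. Lamperski, \emph{Projected stochastic gradient Langevin algorithms for constrained sampling and non-convex learning}, arXiv:2012.12137.
\bibitem{MS} H. Malamut and M. Sylvestre, \emph{Convergence rates of the regularized optimal transport: disentangling suboptimality and entropy}, arXiv:2306.06940.
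\bibitem{NWS} A. Nitanda, D. Wu, and T. Suzuki, \emph{Convex analysis of the mean field Langevin dynamics}, AISTATS, 2022.
\bibitem{Sch} I. J. Schoenberg, \emph{Metric spaces and completely monotone functions}, Ann. of Math. \textbf{39} (1938), 811--841.
\bibitem{SS} K. Schuh and I. Souttar, \emph{Conditions for uniform in time convergence: applications to averaging, numerical discretisations and mean-field systems}, preprint, 2024.
\bibitem{SWN} T. Suzuki, D. Wu, and A. Nitanda, \emph{Convergence of mean-field Langevin dynamics: time-space discretization, stochastic gradient, and variance reduction}, NeurIPS, 2023.
\bibitem{WC} G. Wang and L. Chizat, \emph{Local convergence of mean-field Langevin dynamics: from gradient flows to linearly monotone games}, arXiv:2602.11999.
\end{thebibliography}

\end{document}
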